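# AN ARCTANGENT LAW FOR RANDOM LINEAR EQUATIONS AND PROGRAMS BEYOND THE RANGE OF THE NORMAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the random variable

$$\mu=c'x,\qquad Bx=b,\qquad B=B_0+\Xi, \tag{1.1}$$

where $B_0$ is a real $m\times m$ matrix, $b$ and $c$ are nonzero vectors, and $\Xi=(\xi_{ik})$ is a random disturbance. When $B$ is the optimal basis of a linear program, $\mu$ is its optimum.

PRÉKOPA [1, Theorem 4] proved that $\mu$ is asymptotically normal as $m\to\infty$ under three hypotheses. The segment from $B_0$ to $B$ must avoid the singular matrices with probability tending to 1, the linear term of the Taylor expansion must be asymptotically normal, and the remainder must be negligible. He warned that the last hypothesis is fragile, and proposed corrections to the expectation and the variance. We shall exhibit a barrier which no such correction can pass, and determine the distribution beyond it.

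Throughout, the $\xi_{ik}$ are independent and, for fixed $q>4$ and $K$,

$$\mathbb E\xi_{ik}=0,\qquad \mathbb E\xi_{ik}^2=\sigma^2>0,\qquad \mathbb E|\xi_{ik}/\sigma|^q\le K. \tag{1.2}$$

Put $\tau=\sigma^2\operatorname{tr}(B_0'B_0)^{-1}$, with $\tau=\infty$ for singular $B_0$. If $\tau>1$, the equation

$$\sigma^2\operatorname{tr}(B_0'B_0+tI)^{-1}=1 \tag{1.3}$$

has a unique root $t>0$, and we define

$$\begin{gathered}H_0=(B_0'B_0+tI)^{-1},\qquad \tilde H_0=(B_0B_0'+tI)^{-1},\qquad M=H_0B_0',\\ \alpha=c'Mb,\qquad \gamma=\big[t\,(c'H_0c)(b'\tilde H_0b)\big]^{1/2},\qquad d=t^2\operatorname{tr}H_0^2 .\end{gathered} \tag{1.4}$$

If $\tau\le1$ we put $d=0$. Our main result, Theorem 2, says that along every sequence of systems satisfying (1.2) and $d\to\infty$,

$$\mathbb P\Big(\frac{\mu-\alpha}{\gamma}<x\Big)\to\frac12+\frac1\pi\arctan x. \tag{1.5}$$

Nothing else is assumed about the norm, rank or structure of $B_0$, about $b$ and $c$, or about the size of $m$ relative to $d$. The disturbances may be discrete. For normal disturbances the error is $O(d^{-1/2})$ in total variation (Theorem 1), and $d\to\infty$ is also necessary for a Cauchy limit to hold for all $b,c$ (Theorem 3).

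In particular, suppose that the disturbances are small in the sense that $\sigma\|B_0^{-1}\|\to0$, but that $\liminf\tau>1$. Then the distribution function of $\mu$ stays asymptotically at distance at least $1/20$ from every normal distribution function. The constant 1 cannot be lowered.

The arctangent law for equations with centred independent coefficients is due to GIRKO [2], [3]. FEINBERG [4] treated rotationally invariant ensembles, and NGUYEN and VU [5] studied the null vector of a centred matrix. The closest result we know with nonzero expectations is that of BOUSSEYROUX, BOUCHAUD and POTTERS [6]. For complex normal disturbances, $B_0$ a multiple of $I$, and $b=c=e_1$, they found the complex counterpart of (1.5) and its transition to the normal law. They conjectured an extension to rotationally invariant ensembles. Our extension is in another direction, to arbitrary real $B_0$ and all distributions satisfying (1.2).

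The threshold $\tau=1$ is familiar as the boundary of the spectrum of a deformed random matrix [7], [8], and fluctuations outside the spectrum are treated in [8], [9]. Deterministic approximations to *regularized* inverses are also well known [10], but they do not give the distribution of $B^{-1}$. For programs of fixed size see [11], and for positivity of the solution when $B_0=I$ see [12].

Normal disturbances are treated in § 2, general ones in § 3, and linear programs in § 4. The passage from § 2 to § 3 uses the four moment method of TAO and VU [13], with approximate matching as in [14] and the interpolation of [15]. That method ordinarily needs local spectral estimates. We replace them by a cutoff function whose derivatives have deterministic bounds free of $m$.

Independence and a common variance are assumed everywhere. We do not classify the limits that arise when $d$ stays bounded.

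## 2 Systems of equations with normal coefficients

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ may change from line to line. In this section they are absolute, and $C_p$ depends only on $p$. Put

$$R=B^{-1},\qquad \kappa=\kappa(b,c)=(\alpha^2+\gamma^2)^{1/2}.$$

Dividing $B$ by $\sigma$ multiplies $\mu,\alpha,\gamma$ by $\sigma$ and leaves $d$ unchanged. In all proofs we therefore take $\sigma=1$. Then

$$\operatorname{tr}H_0=\operatorname{tr}\tilde H_0=1,\qquad MM'\le H_0\le I/t,\qquad M'M\le\tilde H_0\le I/t,\qquad d\le t. \tag{2.1}$$

Two lemmas prepare the first theorem.

**LEMMA 1** *Let $P$ be symmetric, $0\le P\le I$, $|\operatorname{tr}P-t|\le1$, and $D=\operatorname{tr}P^2$. Let $\beta$ be the distribution of a standard normal vector $g$ conditioned on $g'Pg=t$. If $D$ exceeds an absolute constant, then under $\beta$, for all vectors $u$ and all $p\ge1$,*

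$$|u|/10\le\|u'g\|_p\le C_p|u|,\qquad \big\||Pg|^2-D\big\|_p\le C_p\sqrt D. \tag{2.2}$$

*Proof.* For symmetric $S$ with $\|S\|\le1/2$, put $P_S=(I-S)^{-1/2}P(I-S)^{-1/2}$. Let $f_S$ be the density of $g'P_Sg$ for unconditioned $g$. A change of normal measure gives (compare [16])

$$\int e^{g'Sg/2}\,d\beta=\det(I-S)^{-1/2}\,f_S(t)/f_0(t). \tag{2.3}$$

If $\sum a_j^2=1$ and $\max|a_j|\to0$, the density of $\sum a_j(g_j^2-1)$ converges uniformly to the normal density with variance 2. Indeed, the characteristic functions converge, and their moduli $\prod(1+4s^2a_j^2)^{-1/4}$ are at most $(1+s^2)^{-1}$ once $\max a_j^2\le1/4$. The ordered eigenvalues of $P_S$ lie between $2/3$ and $2$ times those of $P$. Hence, uniformly as $D\to\infty$,

$$f_S(t)/f_0(t)\le(1+o(1))\,\|P\|_F/\|P_S\|_F\le 2.$$

Let $|u|=1$. The choices $S=uu'/2$ and $S=\pm P^2/\sqrt D$ give the two upper bounds, since $-\log\det(I-S)\le\operatorname{tr}S+\|S\|_F^2$. For $S=-uu'/2$ we have $\|P_S\|_F\ge\|P\|_F-1$, so

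$$\int e^{-(u'g)^2/4}d\beta\le\sqrt{2/3}+o(1)<0.9.$$

The lower bound follows from $1-e^{-x^2/4}\le|x|$. $\square$

**LEMMA 2** *Let $A$ be an $(m-1)\times m$ matrix with independent normal elements of variance 1 and with expectation $A_0$. Let $\theta$ be its unit null vector, taken with a random sign. Let $\beta_0$ be the distribution on the unit sphere with density proportional to $e^{-|A_0z|^2/2}$. Put*

$$N(z)=\mathbb E\Big|\det\binom{A}{z'}\Big|,\qquad Q(z)=\mathbb E\Big[\det\binom{A}{z'}\Big]^2.$$

*Then the distribution of $\theta$ is proportional to $N\,d\beta_0$, and*

$$N(z)=\mathrm{const}\int|z'y|\,Q(y)\,d\beta_0(y). \tag{2.4}$$

*Proof.* Write $\det\binom{A}{z'}=w'z$, so that $w=\pm|w|\theta$ and $|w|=(\det AA')^{1/2}$. The linear Blaschke–Petkantschin formula [17, Theorem 7.2.1] states that, for $F\ge0$,

$$\int F(A)\,dA=\mathrm{const}\int_{|z|=1}\int_{\{Az=0\}}F(A)\,(\det AA')^{1/2}\,dA\,dz .$$

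On the subspace $\{Az=0\}$, the density of $A$ is a constant times $e^{-|A_0z|^2/2}$ times the density of $A(I-zz')$. The rows of $A(I-zz')$ span a parallelepiped of volume $|w'z|$. Consequently, for $j=0,1$,

$$\mathbb E\,|w|^jf(\theta)=\mathrm{const}\int f(z)\,\mathbb E|w'z|^{j+1}\,d\beta_0(z).$$

The case $j=0$ is the first assertion. The case $j=1$, with $f(y)=|z'y|$, is the second. $\square$

**THEOREM 1** *Suppose that the $\xi_{ik}$ are normal and that $d$ exceeds an absolute constant. Then the total variation distance between the distribution of $(\mu-\alpha)/\gamma$ and the standard Cauchy distribution is at most $Cd^{-1/2}$. Moreover, when $\sigma=1$,*

$$\Big\|\frac{c'Rb}{|Rb|}\Big\|_p\le C_p\,\frac{\kappa(b,c)}{(t\,b'\tilde H_0b)^{1/2}}. \tag{2.5}$$

*Proof.* After scaling $b$ and rotating the equations, we may suppose $b=e_m$. Let $A$ consist of the first $m-1$ rows of $B$, and let $a'$ be the last row of $B_0$. Then

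$$Rb=\theta/(a'\theta+\zeta), \tag{2.6}$$

where $\zeta$ is standard normal and independent of $\theta$. Put

$$H=(A_0'A_0+tI)^{-1},\qquad P=\operatorname{diag}(tH,0),\qquad g=(H^{-1/2}\theta,\zeta).$$

The matrix $H-H_0=Haa'H/(1+a'Ha)$ is positive semidefinite, of rank at most one, and of norm at most $1/t$. Thus Lemma 1 applies, with $D\ge d$.

By Lemma 2, $g$ has distribution $\rho\,d\beta$, where

$$\rho=n\Big/\!\int n\,d\beta,\qquad n(g)=\int|g'Ph|\,Q_1(h)\,d\beta(h),$$

and $Q_1$ is a nonnegative quadratic form with $\int Q_1d\beta=1$. Norms in the rest of this proof refer to $\beta$. Writing $Q_1$ as a sum of squares, we get $\|Q_1\|_2\le C$ from (2.2). Hence the seminorm $n$ satisfies $n(g)\le C|Pg|$. Also, by (2.2),

$$\int n\,d\beta\ge\frac1{10}\int|Ph|\,Q_1(h)\,d\beta(h)\ge\frac1{10}(\sqrt D-C).$$

Therefore

$$\|\rho\|_2\le C,\qquad |\rho(g)-\rho(h)|\le CD^{-1/2}|g-h|. \tag{2.7}$$

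We have $\mu=u'g/v'g$, where $u=(H^{1/2}c,0)$ and $v=(H^{1/2}a,1)$. The formula for $H-H_0$ and the identity $t\tilde H_0=I-B_0H_0B_0'$ give

$$|v|^{-2}=t\,b'\tilde H_0b,\qquad u'v=\alpha|v|^2,\qquad |u-\alpha v|^2=c'H_0c.$$

Thus $|u|=\kappa|v|$. Since $|c'Rb|/|Rb|=|u'g|$, (2.5) follows from (2.2) and (2.7).

Choose orthonormal coordinates whose first two axes point along $v$ and $u-\alpha v$. Then $(\mu-\alpha)/\gamma=g_2/g_1=\tan\varphi$, where $\varphi$ is the polar angle of $(g_1,g_2)$. It remains to prove that $\varphi$ is nearly uniform.

Put $Jg=(-g_2,g_1,0,\dots,0)$ and

$$V(g)=D^{-1}\big(|Pg|^2Jg-(g'PJg)Pg\big).$$

This field is orthogonal to $Pg$, hence tangent to every level surface of $g'Pg$. Gaussian integration by parts therefore gives

$$\int\big[V'\nabla F+F\,(\operatorname{div}V-g'V)\big]\,d\beta=0 \tag{2.8}$$

for continuously differentiable $F$ with $F$ and $\nabla F$ of polynomial growth. On the surface $g'Pg=t$, direct calculation gives

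$$\begin{aligned}\operatorname{div}V-g'V&=D^{-1}\big[g'P^2Jg-(\operatorname{tr}P-t)\,g'PJg\big],\\ V'\nabla\varphi&=D^{-1}\big[|Pg|^2-(g'PJg)^2/|Jg|^2\big],\\ |V|&\le D^{-1}|Pg|^2|Jg|.\end{aligned}$$

Each of $g'P^2Jg$ and $g'PJg$ is a sum of two products of linear forms of norm at most 1. Also $(g'PJg)^2/|Jg|^2\le(Pg)_1^2+(Pg)_2^2$. Lemma 1 now yields

$$\|\operatorname{div}V-g'V\|_2\le C/D,\qquad \|V'\nabla\varphi-1\|_2\le CD^{-1/2},\qquad \big\||V|\big\|_1\le C.$$

Apply (2.8) to $F=f(\varphi)\rho$, where $f$ is $2\pi$-periodic and continuously differentiable, with $|f|\le4\pi$ and $|df/d\varphi|\le2$. To justify this, mollify $\rho$, which preserves its Lipschitz constant, and cut off the region $|Jg|\le\delta$. The derivative of the cutoff along $V$ is bounded by $C|Pg|^2/D$, so its contribution vanishes as $\delta\to0$. Using (2.7), we obtain

$$\Big|\int\frac{df}{d\varphi}\,\rho\,d\beta\Big|\le CD^{-1/2}.$$

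Any continuous function on the circle bounded by 1 becomes such a derivative after its mean is subtracted. This proves the total variation bound. $\square$

The heavy tails of all the elements of $R$ can be removed by a single random factor.

**LEMMA 3** *Under the assumptions of Theorem 1 there is a random variable $\Gamma>0$, the same for all $b,c$, such that for $p\ge2$ and $L\ge1$,*

$$\|c'Rb/\Gamma\|_p\le C_p\,\kappa(b,c),\qquad \mathbb P(\Gamma>L)\le C(L^{-1}+d^{-1/2}).$$

*Proof.* With $\sigma=1$, take $\Gamma=\|R\|_F/\sqrt t$. Let $h,\tilde h$ be independent of each other and of $B$, with independent random signs as coordinates in eigenbases of $H_0,\tilde H_0$, respectively. Then $h'H_0h=\tilde h'\tilde H_0\tilde h=1$.

Put $Z=|h'Rb|/|R'h|$. We have $\kappa(b,h)^2=(h'Mb)^2+t\,b'\tilde H_0b$. Inequality (2.5) for the transposed system, together with Khinchin's inequality and (2.1), gives $\|Z\|_p\le C_p(b'\tilde H_0b)^{1/2}$. By Khinchin's inequality again,

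$$|Rb|\le C\,\mathbb E_h|h'Rb|\le C\|R\|_F(\mathbb E_hZ^2)^{1/2}.$$

Thus $\big\||Rb|/\Gamma\big\|_p\le C_p(t\,b'\tilde H_0b)^{1/2}$. Hölder's inequality and (2.5) give the first assertion.

Given $B$, the variable $h'R\tilde h$ has second moment $\|R\|_F^2$ and fourth moment at most $9\|R\|_F^4$. By the Paley–Zygmund inequality,

$$\mathbb P(\Gamma>L)\le16\,\mathbb P\big(|h'R\tilde h|>L\sqrt t/2\big).$$

Now condition on $h,\tilde h$ and apply Theorem 1. Here $\gamma=\sqrt t$ and $\mathbb E\alpha^2=\|M\|_F^2\le1$, so the second assertion follows. $\square$

## 3 Limit distribution theorems for general coefficients

We consider sequences of systems and suppress the index of the sequence. We may assume $4<q\le5$. On the event that $B$ is singular, $\mu$ may be defined arbitrarily.

We begin by constructing disturbances with a normal component and nearly the given moments. Let $m_3,m_4$ be the third and fourth moments of $\xi_{ik}$, and put $r=(m_4-m_3^2)^{-1}\in[1/m_4,1]$. Take a two-valued variable with mean 0, variance 1 and third moment $m_3\sqrt r$. Its fourth moment is $1+m_3^2r$. Multiply it by $r^{-1/2}$ with probability $r$, and by 0 otherwise. The result has the same first four moments as $\xi_{ik}$ and is bounded in terms of $K$.

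Fix $0<\varepsilon<1/4$. Multiply the last variable by $(1-2\varepsilon)^{-1}$ with probability $(1-2\varepsilon)^3$, and by 0 otherwise. Add an independent centred normal variable of variance $\varepsilon$, and call the sum $U_{ik}$. Finally, let $Y_{ik}$ be $U_{ik}$ plus another such normal variable. All these constructions are independent for different $(i,k)$. Then

$$\mathbb EY_{ik}^j=\mathbb E\xi_{ik}^j\quad(j\le3),\qquad |\mathbb EY_{ik}^4-\mathbb E\xi_{ik}^4|\le C\varepsilon,\qquad \mathbb E|Y_{ik}|^q\le C, \tag{3.1}$$

where $C$ depends only on $K$.

Given $U$, the matrix $B_0+Y$ has normal elements of variance $\varepsilon$ and has expectation $B_1=B_0+U$. Denote its characteristics (1.3)–(1.4) by $t_1,d_1,\alpha_1,\gamma_1$. They are close to the original ones, in the following sense.

**LEMMA 4** *Fix $\varepsilon$ and a power of two $p\ge2$. If $d\to\infty$, there are events $\mathcal E$, determined by $U$, such that $\mathbb P(\mathcal E)\to1$, $d_1\ge d/C$ on $\mathcal E$, and*

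$$\sup_{b,c\ne0}\ \gamma^{-1}\big\|1_{\mathcal E}\,(|\alpha_1-\alpha|+|\gamma_1-\gamma|)\big\|_p\to0.$$

*Here and in the proof, $C$ may depend on $\varepsilon,p,K$.*

*Proof.* We use integration by parts for resolvents, as in [18], and keep all errors independent of $m$.

(a) *Two inequalities.* The density $\psi$ of $X=U_{ik}$ is a mixture of normal densities with variance $\varepsilon$ and bounded means. Hence $\int_x^\infty(1+|y|)\psi(y)\,dy\le C\psi(x)$ for $x\ge0$, and similarly for the left tail. This has two consequences:

$$\mathbb E|f(X)-f(0)|\le C\,\mathbb E|f'(X)|,\qquad \mathbb EXf(X)=\mathbb E\,s(X)f'(X).$$

Here $s(x)=\psi(x)^{-1}\int_x^\infty y\psi(y)\,dy$ is bounded by $C$, and $\mathbb Es(X)=v:=1-\varepsilon$. Combining them, we get

$$|\mathbb EXf(X)-v\,\mathbb Ef'(X)|\le C\,\mathbb E|f''(X)|. \tag{3.2}$$

The first consequence, applied to $(f-f(0))^2$, also gives a Poincaré inequality for $X$. This passes to the product measure with the same constant. Applying it to $|F-\mathbb EF|^{p/2}$, successively for $p=4,8,\dots$, we obtain for bounded smooth $F=F(U)$

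$$\|F-\mathbb EF\|_p\le C\,\big\||\nabla F|\big\|_p. \tag{3.3}$$

(b) *Resolvents.* For $\eta>0$ put

$$\mathcal L(B)=\begin{pmatrix}0&B\\-B'&0\end{pmatrix},\qquad G(\eta)=(\eta I+\mathcal L(B_1))^{-1},\qquad G_0(\eta)=(\eta I+\mathcal L(B_0))^{-1}.$$

With $u=(0,c)$ and $w=(b,0)$, block inversion gives

$$\alpha=u'G_0(\sqrt t)w,\qquad \gamma^2=\big(u'G_0(\sqrt t)u\big)\big(w'G_0(\sqrt t)w\big). \tag{3.4}$$

The same formulas with $G(\sqrt{t_1})$ give $\alpha_1,\gamma_1$. By skew symmetry, for arbitrary vectors $u$,

$$\|G\|\le1/\eta,\qquad \eta|Gu|^2=\eta|G'u|^2=u'Gu, \tag{3.5}$$

and likewise for $G_0$. Write

$$T(\eta)=\operatorname{tr}(B_1'B_1+\eta^2I)^{-1},\qquad \bar T=\mathbb ET,\qquad T_0(s)=\operatorname{tr}(B_0'B_0+sI)^{-1}.$$

Each diagonal block of $G$ has trace $\eta T$, and $\|G\|_F^2=2T$.

Suppose for now that

$$\eta\ge\varepsilon\sqrt t/2,\qquad \bar T(\eta)\le9/\varepsilon. \tag{3.6}$$

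Note that $\eta\to\infty$, since $t\ge d$. We have $|\nabla(u'Gw)|\le2|G'u||Gw|$ and $|\nabla T|\le\eta^{-2}\sqrt{2T}$. Thus (3.3) and (3.5), used first with $u=w$, give

$$\|u'(G-\mathbb EG)w\|_p\le\frac C\eta\,(\mathbb Eu'Gu\cdot\mathbb Ew'Gw)^{1/2},\qquad \|T-\bar T\|_p\le\frac C{\eta^2}. \tag{3.7}$$

Put $\omega=\eta(1+v\bar T)$ and $G_0=G_0(\omega)$. For a nonrandom matrix $Q$ put $Z=GQG_0$. In the next calculation $i$ belongs to the first block of indices, $k$ to the second, and $\Delta=\Delta_{ik}=e_ie_k'-e_ke_i'$. The resolvent identity reads

$$\operatorname{tr}Q(G-G_0)=v\eta\bar T\operatorname{tr}Z-\sum_{i,k}U_{ik}\operatorname{tr}(\Delta Z).$$

The first two derivatives of $\operatorname{tr}(\Delta Z)$ in $U_{ik}$ are $-\operatorname{tr}(\Delta G\Delta Z)$ and $2\operatorname{tr}(\Delta G\Delta G\Delta Z)$. Moreover,

$$\sum_{i,k}\Delta G\Delta=-\eta TI+G^\circ,$$

where $G^\circ$ consists of the off-diagonal blocks of $G'$. Since $G_{ki}=-G_{ik}$, the second derivative has modulus at most

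$$4|G_{ik}|\big(G_{kk}|Z_{ii}|+G_{ii}|Z_{kk}|\big)+2\big(G_{ik}^2+G_{ii}G_{kk}\big)\big(|Z_{ik}|+|Z_{ki}|\big).$$

By the Cauchy–Schwarz inequality, the sum of these bounds over $i,k$ is at most $C\|G\|_F^2\|Z\|_F$. Hence (3.2) gives

$$|\mathbb E\operatorname{tr}Q(G-G_0)|\le\eta\,\mathbb E\big[|T-\bar T|\,|\operatorname{tr}Z|\big]+C\,\mathbb E\big[(1+T)\|Z\|_F\big]. \tag{3.8}$$

For $Q=wu'$ we have $|\operatorname{tr}Z|\le\|Z\|_F\le\eta^{-1}(u'G_0u\cdot w'Gw)^{1/2}$. The case $u=w$ of (3.8) shows that eventually $\mathbb Ew'Gw\le2w'G_0w$. Together with (3.7), this yields for all $u,w$

$$\|u'(G(\eta)-G_0(\omega))w\|_p\le\frac C\eta\,\big(u'G_0(\omega)u\cdot w'G_0(\omega)w\big)^{1/2}. \tag{3.9}$$

For $Q=I$ use $|\operatorname{tr}Z|\le\|G\|_F\|G_0\|_F$, $\|Z\|_F\le\|G\|_F/\eta$, and $\|G_0\|_F^2=2T_0(\omega^2)\le8/\varepsilon^2$. Dividing (3.8) by $2\omega$, we get

$$\Big|\frac{\bar T}{1+v\bar T}-T_0(\omega^2)\Big|\le\frac Ct. \tag{3.10}$$

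(c) *The position of $t_1$.* Fix $0<\delta<1/4$, and put

$$h=\frac{\delta d}{4t}\le\frac\delta4,\qquad \eta_\pm=(1\pm2\delta)\varepsilon\sqrt t.$$

For $0<s\le2t$ we have $|T_0(s)-1|\ge|s-t|\,d/(2t^2)$. Hence $T_0(s)\le1-2h$ for $s\ge(1+\delta)t$, and $T_0(s)\ge1+2h$ for $s\le(1-\delta)t$. The function $x/(1+vx)$ is increasing on $x\ge0$, has slope at most 1, and equals 1 at $x=1/\varepsilon$.

Suppose that $\bar T(\eta_+)>1/\varepsilon-h$. By continuity, $\bar T(\eta)=1/\varepsilon-h$ for some $\eta>\eta_+$. There (3.6) holds and $\omega\ge(1+\delta)\sqrt t$. Then (3.10) gives $h\le C/t$, which is false for large $d$.

Similarly, if $\bar T(\eta_-)<1/\varepsilon+h$, then (3.6) holds at $\eta_-$ with $\omega\le(1-\delta)\sqrt t$, and the same contradiction results. Thus eventually

$$\bar T(\eta_+)\le1/\varepsilon-h,\qquad \bar T(\eta_-)\ge1/\varepsilon+h. \tag{3.11}$$

Since $\eta^2\bar T(\eta)$ increases, (3.6) holds throughout $[\eta_-,\eta_+]$. By (3.7), with probability tending to 1 the inequalities (3.11) also hold for $T$, with $h/2$ in place of $h$. On that event $\eta_-<\sqrt{t_1}<\eta_+$, and

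$$h\le T(\eta_-)-T(\eta_+)\le(\eta_+^2-\eta_-^2)\,d_1/\eta_-^4\le128\,\delta d_1/(\varepsilon^2t).$$

So $d_1\ge\varepsilon^2d/512$. Letting $\delta\to0$ sufficiently slowly defines $\mathcal E$.

Finally take $\eta=\varepsilon\sqrt t$. By (3.11) and the monotonicity of $\eta^2\bar T$, we have $\bar T(\eta)\to1/\varepsilon$, whence $\omega/\sqrt t\to1$. Also $\sqrt{t_1}/\eta\to1$ uniformly on $\mathcal E$. For $\tilde\eta\ge\eta/2$ we have $|G(\tilde\eta)w|\le2|G(\eta)w|$, so the resolvent identity and (3.5) give

$$|u'(G(\tilde\eta)-G(\eta))w|\le2\,|1-\tilde\eta/\eta|\,\big(u'G(\eta)u\cdot w'G(\eta)w\big)^{1/2}.$$

The same holds for $G_0$. On $\mathcal E$ we may therefore replace $\eta,\omega$ in the resolvents of (3.9) by $\sqrt{t_1},\sqrt t$, with a uniform $o(1)$ in place of $C/\eta$. The lemma follows from (3.4). $\square$

**THEOREM 2** *Suppose that a sequence of systems (1.1) satisfies the following conditions:*

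(1) *the disturbances are independent and satisfy (1.2) with fixed $q>4$ and $K$;*

(2) $d\to\infty$.

*Then $B$ is nonsingular with probability tending to 1, and (1.5) holds uniformly in $x$ and in the nonzero vectors $b,c$.*

*Proof.* It suffices to prove weak convergence for an arbitrary sequence of pairs $b,c$. Scale them so that $b'\tilde H_0b=c'H_0c=t^{-1/2}$. Then $\gamma=1$.

(a) *Weights.* Put $\pi_0=\tilde\pi_0=1$ and, for $1\le i,k\le m$,

$$\pi_k=(H_0)_{kk}+(Mb)_k^4,\qquad \tilde\pi_i=(\tilde H_0)_{ii}+(M'c)_i^4.$$

By (2.1), each of these two families of $m$ positive numbers has sum at most 2 and maximum at most $2/t$. For $0\le i,k\le m$ put $\lambda_{ki}=(\pi_k\tilde\pi_i)^{1/4}$.

Border the matrix $R=(r_{ki})$ by

$$r_{k0}=(Rb)_k,\qquad r_{0i}=(R'c)_i,\qquad r_{00}=\mu-\alpha,$$

and put $z_{ki}=r_{ki}/\lambda_{ki}$. For $(k,i)\ne(0,0)$, the element $r_{ki}$ is a functional of the form (1.1). Its characteristic $\kappa$ satisfies

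$$\kappa_{ki}\le\sqrt2\,\lambda_{ki}. \tag{3.12}$$

Indeed, for $i,k\ge1$, (2.1) shows that both $M_{ki}^2$ and $t(H_0)_{kk}(\tilde H_0)_{ii}$ are at most $[(H_0)_{kk}(\tilde H_0)_{ii}]^{1/2}$. For $i=0$, both $(Mb)_k^2$ and $\sqrt t\,(H_0)_{kk}$ are at most $\pi_k^{1/2}$. The case $k=0$ is symmetric.

Choose a power of two $p$ so large that $\vartheta=q(1-4/p)-4>0$. Put

$$\Psi(B)=\sum_{l,j=0}^m\pi_l\tilde\pi_j\,z_{lj}^p.$$

(b) *The comparison system.* Consider $B_0+Y$ and condition on $U$. By Theorem 1 and Lemma 4, $z_{00}$ converges in distribution to the standard Cauchy law. By Lemmas 3 and 4 and (3.12),

$$\limsup\mathbb E\big[1_{\mathcal E}\,\Gamma^{-p}(\Psi-z_{00}^p)\big]\le C_p,\qquad \limsup\mathbb P(\mathcal E,\ \Gamma>L)\le C/L.$$

These constants do not depend on $\varepsilon$. Hence there is a function $\delta(L)$, *independent of $\varepsilon$* and tending to 0 as $L\to\infty$, such that

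$$\limsup\mathbb P\big(\Psi(B_0+Y)>L\big)\le\delta(L). \tag{3.13}$$

(c) *A cutoff.* Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $f$ be smooth with bounded derivatives and $|f|\le1$. Define

$$F(B)=\chi(\Psi(B)/L)\,f(z_{00}),$$

and put $F(B)=0$ for singular $B$. Since $\Psi\to\infty$ at every singular matrix, $F$ is smooth on the whole space of matrices. In the rest of the proof, $C$ may depend on $L,f,q,K$, but not on $\varepsilon$.

Let $\partial_{ik}$ denote differentiation in the $(i,k)$ element of $B$. For all $l,j\ge0$ we have $\partial_{ik}r_{lj}=-r_{li}r_{kj}$. Since $\lambda_{li}\lambda_{kj}=\lambda_{lj}\lambda_{ki}$,

$$\partial_{ik}^nz_{lj}=(-1)^nn!\,\lambda_{ki}^n\,z_{ki}^{n-1}z_{li}z_{kj}. \tag{3.14}$$

Put

$$w_{ki}=|z_{ki}|+\Big(\sum_{l\ge0}\pi_lz_{li}^p\Big)^{1/p}\Big(\sum_{j\ge0}\tilde\pi_jz_{kj}^p\Big)^{1/p}.$$

In the weighted $\ell^p$ norm which defines $\Psi$, the array (3.14) has norm at most $n!(\lambda_{ki}w_{ki})^n$. The element $z_{00}$ has weight 1. Hölder's inequality and the chain rule therefore give, on the set $\Psi\le2L$,

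$$|\partial_{ik}^nF|\le C(\lambda_{ki}w_{ki})^n\qquad(1\le n\le5).$$

Outside that set the derivatives vanish. On that set,

$$\sum_{i,k\ge1}\lambda_{ki}^4w_{ki}^p\le2^p(\Psi+\Psi^2)\le C.$$

In particular $w_{ki}\le C\lambda_{ki}^{-4/p}$. Using also $\sum_{i,k\ge1}\lambda_{ki}^4\le4$, we obtain, *at every matrix*,

$$\sum_{i,k}|\partial_{ik}^4F|\le C,\qquad |\partial_{ik}^nF|\le C\ell_{ki}^n,\quad\text{where }\ell_{ki}=\lambda_{ki}^{1-4/p}. \tag{3.15}$$

(d) *Comparison.* For $0\le s\le1$, let $B^s-B_0$ have independent elements, distributed as $\xi_{ik}$ with probability $s$ and as $Y_{ik}$ otherwise. Let $\phi_{ik}(x)$ be the value of $F(B^s)$ when the $(i,k)$ disturbance is replaced by $x$. Then

$$\frac{d}{ds}\mathbb EF(B^s)=\sum_{i,k}\mathbb E\big[\phi_{ik}(\xi_{ik})-\phi_{ik}(Y_{ik})\big].$$

By (3.15),

$$|\phi_{ik}^{(4)}(x)-\phi_{ik}^{(4)}(0)|\le C\ell_{ki}^4\min(1,\ell_{ki}|x|)\le C\ell_{ki}^q|x|^{q-4}.$$

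Taylor's formula and (3.1) thus bound the modulus of the $(i,k)$ term by

$$C\varepsilon\,\mathbb E|\phi_{ik}^{(4)}(0)|+C\ell_{ki}^q\le C\varepsilon\,\mathbb E|\partial_{ik}^4F(B^s)|+C\ell_{ki}^q.$$

Now $\sum\ell_{ki}^q=\sum\lambda_{ki}^{4+\vartheta}\le4(2/t)^{\vartheta/2}$. Summing and integrating in $s$, we find

$$|\mathbb EF(B_0+\Xi)-\mathbb EF(B_0+Y)|\le C(\varepsilon+t^{-\vartheta/2}).$$

Pass to the limit along the sequence, use part (b), and then let $\varepsilon\to0$. This gives

$$\limsup\Big|\mathbb EF(B_0+\Xi)-\int\frac{f(x)\,dx}{\pi(1+x^2)}\Big|\le\delta(L).$$

For $f=1$, this shows that the cutoff removes asymptotically at most mass $\delta(L)$, including all singular matrices. For general $f$, removing the cutoff therefore costs at most another $\delta(L)$. Letting $L\to\infty$ proves both assertions. $\square$

Because the convergence is uniform, $b$ and $c$ may also be random, provided they are nonzero and independent of $B$. In that case $\alpha$ and $\gamma$ are computed from their realized values.

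**COROLLARY** *Suppose that condition (1) of Theorem 2 holds, that $B_0$ is nonsingular, that $\tau>1$, and that*

$$\frac{(\tau-1)^2}{\tau\,\sigma^2\|B_0^{-1}\|^2}\to\infty. \tag{3.16}$$

*This is the case, in particular, if $\sigma\|B_0^{-1}\|\to0$ and $\liminf\tau>1$. Then (1.5) holds and, with $\Phi$ the standard normal distribution function,*

$$\liminf\ \inf_{a\in\mathbb R,\ s>0}\ \sup_x\Big|\mathbb P(\mu<x)-\Phi\Big(\frac{x-a}{s}\Big)\Big|\ge\frac1{20}.$$

*Proof.* Let $r_j$ be the eigenvalues of $(B_0'B_0)^{-1}$, and let $r$ be the largest. By (1.3), $\sum r_j/(1+tr_j)=1$. Therefore

$$\tau-1=\sum_j\frac{tr_j^2}{1+tr_j}=\sum_j\Big(\frac{tr_j}{1+tr_j}\Big)^2\Big(\frac1t+r_j\Big).$$

The first sum is at most $tr$, and the second at most $d(1/t+r)$. Hence $d\ge(\tau-1)^2/(\tau r)$, and Theorem 2 applies.

Suppose that $\Phi((x-a)/s)$ were everywhere within $1/20$ of the standard Cauchy distribution function. The points $x=\pm1$ would give $1/s\ge\Phi^{-1}(0.7)>0.52$. The points $x=\pm4$ would give $4/s\le\Phi^{-1}(0.973)<1.93$. These inequalities are incompatible. $\square$

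As an illustration take $B_0=I$ and $\sigma^2=\tau/m$, with $\tau$ fixed. For $\tau>1$ we find

$$t=\tau-1,\qquad d=m(1-1/\tau)^2,\qquad \alpha=\frac{c'b}{\tau},\qquad \gamma=\frac{\sqrt{\tau-1}}{\tau}\,|b||c|. \tag{3.17}$$

For $\tau<1$ normal limits are known to occur in this model; see [9]. For instance, take normal disturbances, $b=e_2$ and $c=e_1$. The component of $x$ orthogonal to $b$ has a uniformly distributed direction. Its squared length tends to $\sum_{j\ge1}\tau^j$, by the Neumann series and the bound $\limsup\|\Xi^j\|\le(j+1)\tau^{j/2}$ of [19]. Thus $\sqrt m\,\mu$ is asymptotically normal, and the threshold 1 in the corollary cannot be lowered.

Our next theorem shows that condition (2) of Theorem 2 cannot be weakened, even if other norming constants are allowed.

**THEOREM 3** *Suppose that the disturbances are normal, and that $b,c$ are unit vectors with $B_0c=s_1b$ and $B_0'b=s_1c$ for some $s_1\ge0$. If $\mu$ converges to the Cauchy law after some nonrandom centring and scaling, then $d\to\infty$.*

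*Proof.* We may take $B_0=\operatorname{diag}(s_1,\dots,s_m)$ and $b=c=e_1$. Let $\theta$ be the null vector of the last $m-1$ rows of $B$. As in (2.6), $1/\mu-s_1=\zeta/\theta_1$.

Convergence to the Cauchy law is uniform over intervals, and fractional linear maps preserve the Cauchy family. Since $\zeta/\theta_1$ is symmetric, there are numbers $a>0$ for which $a\zeta/\theta_1$ tends to the standard Cauchy law. That law is the distribution of a quotient of two independent standard normal variables. Take logarithms of absolute values and divide by the characteristic function of $\log|\zeta|$, which has no zeros. We obtain

$$|\theta_1|/a\to|\zeta|\quad\text{in distribution}. \tag{3.18}$$

In particular $m\ge2$ eventually.

Define $t_*$ by $1/t_*+\sum_{j\ge2}(s_j^2+t_*)^{-1}=1$. Put $a_j=t_*/(s_j^2+t_*)$ and $D=\sum_{j\ge2}a_j^2$. With $T_0$ as in Lemma 4,

$$T_0(t_*/2)\ge1-1/t_*+D/(2t_*).$$

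So $D>2$ implies $t>t_*/2$ and $d\ge D/4$. It is therefore enough to exclude a subsequence on which $D$ is bounded. Constants below may depend on that bound.

Let $g_2,\dots,g_m$ be independent standard normal variables, and put

$$W=\sum_{j\ge2}a_j(g_j^2-1),\qquad S=1-W.$$

Apply Lemma 2 in the coordinates $g_1=\sqrt{t_*}\,\theta_1$ and $g_j=(s_j^2+t_*)^{1/2}\theta_j$. The unit sphere becomes $g_1^2=S$. Hence $t_*\theta_1^2$ has the distribution of $S$ under the weight $\Lambda/\mathbb E\Lambda$, where

$$\Lambda=N(\sqrt S,g_2,\dots,g_m)\,S^{-1/2}e^{-S/2}\,1_{\{S>0\}}.$$

The seminorm $N$ is even in its first coordinate, because the first column of the rows in question is centred. By convexity, its value in $\Lambda$ lies between one half of $n_1\sqrt S+N_2$ and that sum, where $n_1=N(e_1)$ and $N_2=N(0,g_2,\dots,g_m)$. Normalize $N$ so that $n_1+\mathbb EN_2=1$.

We use two known facts about a nonzero seminorm of a centred normal vector [20]:

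$$\|N_2\|_p\le C_p\,\mathbb EN_2,\qquad \mathbb P(N_2\le s\,\mathbb EN_2)\le Cs.$$

Since $\mathbb ES=1$ and $\operatorname{Var}S=2D$, the inequalities of Cantelli and Chebyshev give $\mathbb P(3/4\le S\le C)\ge1/C$. The second fact then gives $\mathbb E\Lambda\ge1/C$.

Marginals of log-concave functions are log-concave [21], so $\log\mathbb P(W\le y)$ is concave in $y$. As $\mathbb P(W\le1/4)\ge1/C$, its slope is at most $C$ for $y\ge1/2$. Consequently $\mathbb P(0<S<s)\le Cs$ for $s\le1/2$. Since $\Lambda\le1+N_2S^{-1/2}1_{\{S>0\}}$, Hölder's inequality now gives $\|\Lambda\|_{3/2}\le C$.

Finally, $\mathbb Ee^{-\lambda W}\le e^{\lambda^2D}$ for $\lambda\ge0$. Another application of Hölder's inequality yields

$$\mathbb P(t_*\theta_1^2<s)\le Cs^{1/3},\qquad \mathbb P(t_*\theta_1^2>y)\le Ce^{-y^2/C}.$$

By (3.18), $a\sqrt{t_*}$ must then stay away from 0 and $\infty$. It follows that $\mathbb P(|\zeta|>x)\le Ce^{-x^4/C}$ for all $x>0$, which is false. $\square$

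## 4 Consequences for random linear programs

The application of the normal law to large programs in [1, § 4] supposes that the optimal basis of the program formed with the expectations is retained with probability tending to 1. When $d\to\infty$ and the right-hand side is nonrandom, this is impossible, however far the expected program may be from degeneracy.

**THEOREM 4** *Consider programs $\max c'x$, $Ax=b$, $x\ge0$, with nonrandom $b\ne0$. Let $B$ consist of $m$ prescribed columns of $A$ and satisfy the conditions of Theorem 2. Then the probability that $B$ is a feasible basis tends to 0.*

*Proof.* Draw indices $k,l$ independently with probabilities $(H_0)_{kk}$. By (2.1),

$$\mathbb E\,\frac{\alpha(b,e_k)^2}{\gamma(b,e_k)^2}=\frac{|Mb|^2}{t\,b'\tilde H_0b}\le\frac1t,\qquad \mathbb E\,\frac{(H_0)_{kl}^2}{(H_0)_{kk}(H_0)_{ll}}=\operatorname{tr}H_0^2\le\frac1t.$$

Fix $n$. We can therefore choose indices $k_1,\dots,k_n$ such that the first ratio for each index, and the second for each pair, is at most $n^2/t$.

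Put $\gamma_j=\gamma(b,e_{k_j})$. For fixed $a\ne0$, the functional $\sum_ja_j(Rb)_{k_j}/\gamma_j$ has characteristics $\alpha\to0$ and $\gamma\to|a|$. By Theorem 2 and the Cramér–Wold theorem, the vector $((Rb)_{k_j}/\gamma_j)_{j\le n}$ converges to $g/|\zeta|$, where $g$ and $\zeta$ are independent and standard normal. Hence $\limsup\mathbb P(Rb\ge0)\le2^{-n}$, and $n$ is arbitrary. $\square$

In some programs the distribution of the optimum can be found although the optimal vertex varies. Suppose that the random equations determine variables $x$ of unrestricted sign, and that the decision $u$ ranges over a polytope:

$$\mu^*=\max\{c'x+h'u:\ Bx=b+Fu,\ u\in\operatorname{conv}(u_1,\dots,u_n)\}. \tag{4.1}$$

All data except $B$ are nonrandom, and $c\ne0$.

**THEOREM 5** *Suppose that $B$ satisfies the conditions of Theorem 2 and that $n$ is fixed. Put $b_j=b+Fu_j$. Let $Z$ be a centred normal vector with covariances $t\,(c'H_0c)\,b_j'\tilde H_0b_l$, and let $\zeta$ be an independent standard normal variable. Then*

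$$\sup_x\Big|\mathbb P(\mu^*<x)-\mathbb P\Big(\max_{j\le n}\Big[h'u_j+c'Mb_j+\frac{Z_j}{|\zeta|}\Big]<x\Big)\Big|\to0.$$

*Proof.* If $B$ is nonsingular, then $\mu^*=\max_j(h'u_j+c'Rb_j)$. Passing to subsequences, we may suppose that the span of the $b_j$ has fixed dimension, the case of dimension zero being trivial. Choose a basis $(v_l)$ of this span which is orthonormal for the form $t(c'H_0c)\,v'\tilde H_0v$.

By Theorem 2 and the Cramér–Wold theorem, the vector $(c'(R-M)v_l)_l$ converges to $g/|\zeta|$, with $g$ standard normal. Weak convergence to an absolutely continuous distribution is uniform over convex sets [22]. The event $\mu^*<x$ says that this vector lies in an intersection of half-spaces, and the assertion follows. $\square$

If the right-hand side is correlated with the matrix, even a stable basis does not protect the normal approximation. Take $B_0=I$ and normal disturbances of variance $\tau/m$, with fixed $\tau>1$. Maximize $x_1$ subject to

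$$Bx=e_2+LB\mathbf 1,\qquad x\ge0,$$

where $\mathbf 1$ is the vector of ones. The expected program has a unique nondegenerate solution, with value $L$. If $L$ grows fast enough, its basis is retained with probability tending to 1. The linear term of $\mu-L$ is $-\xi_{12}$, which is exactly normal with variance $\tau/m$. Nevertheless, by (3.17), $\mu-L$ tends to a Cauchy law of scale $\sqrt{\tau-1}/\tau$. Confidence limits of any fixed level based on the linear term thus cover the optimum with probability tending to 0.

For computation, these results suggest a check before normal confidence limits are used. Under (1.2), the inverse of the expected basis supplies $\tau$ and the ratio in (3.16). If $\tau>1$ and that ratio is large, limits of level $1-\delta$ for the functional (1.1) are given asymptotically by $\alpha\pm\gamma\cot(\pi\delta/2)$. They are centred at the value of the regularized solution $Mb$, in place of the solution $B_0^{-1}b$ of the expected equations.
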